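\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Log}{Log}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathfrak{H}}

\title{An Interpolation Approach to the Accuracy of the NPMLE\\ in Mixture of Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Guntuboyina showed that the nonparametric maximum likelihood estimator (NPMLE) in a mixture of linear regressions estimates the conditional density at a nearly parametric rate. We give a short proof that uses no metric entropy of densities and no approximation by discrete mixtures. The likelihood is bounded by a polynomial in finitely many moments of the mixing distribution, and Cramer's rule bounds a polynomial on a set by its values at a few points of that set. One argument covers both fixed and random designs, with explicit constants. The resulting bound does not depend on the units of the response and implies both original bounds. In fixed design, the original constant must be allowed to depend on the noise level when that level is large; we show that the statement is false otherwise. A refinement of the proof removes one logarithmic factor from the rate.
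\end{abstract}

\section{Introduction}

In a mixture of linear regressions, every observation has its own coefficient vector $\beta\in\RS^p$, drawn from an unknown distribution $G^*$. If the noise is Gaussian with known standard deviation $\sigma$, the response at covariate value $x$ has density $f_x^{G^*}$, where
\[
 f_x^G(y):=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta)
\]
and $\phi$ is the standard normal density. Let $\GG$ be the set of probability measures on the ball $K=\{\beta:\|\beta\|\le R\}$, and suppose that $G^*\in\GG$. Given data $(x_1,y_1),\dots,(x_n,y_n)$, an NPMLE \citep{KW} is a maximizer $\hat G$ of the likelihood over $\GG$. The only property of $\hat G\in\GG$ that we use is
\begin{equation}\label{eq:mle}
 \prod_{i=1}^n f_{x_i}^{\hat G}(y_i)\ \ge\ \prod_{i=1}^n f_{x_i}^{G^*}(y_i).
\end{equation}

The main theorem of \citet{JG} gives finite-sample bounds, in probability and in expectation, on the squared Hellinger error of $f^{\hat G}$ in fixed design. The bounds are of order $n^{-1}(\log n)^{p+1}$ and track the dependence on $R$, $\sigma$ and the size of the covariates. The proof follows the approach developed for Gaussian location mixtures by \citet{GV}, \citet{Z09} and \citet{SG}. Most of its work goes into constructing a fine net of the class of mixture densities.

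The purpose of this paper is to show that no such net is needed. Suppose for a moment that $f_x^G(y)$ were a linear function of a vector $\theta(G)\in\RS^D$. The likelihood would then be a polynomial of degree $n$ in $\theta(G)$, and such polynomials form a space of dimension $\binom{n+D}{D}$. Interpolate this polynomial on the set of those $G$ whose squared error is at least $s$, using nodes that belong to the same set. For well-chosen nodes, the likelihood of every such $G$ is at most twice the sum of the likelihoods of the nodes, whatever the data. Each node is far from $G^*$, so its likelihood ratio is exponentially small. The probability of a squared error of at least $s$ is therefore at most
\[
 \sqrt2\,\binom{n+D}{D}e^{-ns/2}.
\]
Gaussian mixtures are not finite dimensional, but Taylor's formula bounds them from above by a finite-dimensional family, and an upper bound is all that this argument requires.

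Section~\ref{sec:results} states the results and compares the proof with earlier ones. Section~\ref{sec:disc} discusses the role of $\sigma$ and gives a sharper rate. All proofs are in Appendix~\ref{sec:proofs}; the complete proof of the main bound is Appendix~\ref{sec:main}.

\section{Theoretical Accuracy Results}\label{sec:results}

We treat both designs at once. Throughout, the pairs $(x_i,y_i)$ are independent, $x_i$ has a distribution $\mu_i$ on $\{x:\|x\|\le B\}$, and $y_i$ given $x_i$ has density $f_{x_i}^{G^*}$ with $G^*\in\GG$. Writing $H^2(f,g):=\int(\sqrt f-\sqrt g)^2$, we use the loss
\[
 \HH^2(G):=\frac1n\sum_{i=1}^n\int H^2\big(f_x^G,f_x^{G^*}\big)\,d\mu_i(x).
\]
This is the fixed design loss of \citet{JG} when every $\mu_i$ is a point mass, and their random design loss when all the $\mu_i$ are equal. As usual, $\hat G$ is chosen so that $\HH(\hat G)$ is measurable. With $\Log a:=\max(\log a,1)$, put
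\[
 M:=\frac{RB}{\sigma},\qquad n_0:=\frac{n}{\max(1,M^p)},\qquad L:=\Log n_0,\qquad
 d_n:=\max\big(L^p,\,M^pL^{p/2}\big).
\]

\begin{theorem}[Accuracy under an arbitrary design]\label{thm:main}
Let $\hat G\in\GG$ satisfy \eqref{eq:mle}, and let $C_p=10\cdot45^p$. If $\epsilon>0$ and $n\epsilon^2\ge Ld_n$, then
\begin{equation}\label{eq:tail}
 \PP\big\{\HH(\hat G)\ge t\epsilon\sqrt{C_p}\big\}\le\exp(-nt^2\epsilon^2)\qquad\text{for every }t\ge1,
\end{equation}
and
\begin{equation}\label{eq:mean}
 \E\,\HH^2(\hat G)\le C_p\,\epsilon^2.
\end{equation}
\end{theorem}

The rates in Theorems 2 and 3 of \citet{JG} are $\epsilon_n$ for fixed design and $\epsilon_n+\beta_n$ for random design. They are given by $n\epsilon_n^2=\Psi(n/\sqrt\sigma)$ and $n\beta_n^2=\Psi(n(M+1)^2)$, where
\[
 \Psi(a):=\max\Big\{(\Log a)^{p+1},\ M^p\big(\Log(a/M^p)\big)^{p/2+1}\Big\}.
\]
Comparing these quantities with $Ld_n$ gives both theorems.

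\begin{corollary}[The bounds of Jiang and Guntuboyina]\label{cor:JG}
Let $\hat G$ and $C_p$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Inequalities \eqref{eq:tail} and \eqref{eq:mean} hold for $\epsilon=\epsilon_n$ with $\kappa^{p+1}C_p$ in place of $C_p$. One may take $\kappa=1$ if $\sigma\le1$, $\kappa=2$ if $\sigma\le n_0$, and $\kappa=2\Log\sigma$ in all cases.
\item[(b)] Inequalities \eqref{eq:tail} and \eqref{eq:mean} hold for $\epsilon=\epsilon_n+\beta_n$ and every $\sigma>0$.
\end{enumerate}
\end{corollary}

The constant in part (a) depends on $p$ alone unless $\sigma>\max(1,n_0)$, a case that disappears when the response is measured in units of $\sigma$. The original statement does not single out this case. Proposition~\ref{prop:sigma} shows that some such qualification is necessary: no constant depending only on $p$ works for all $\sigma$ and $n$.

\medskip\noindent\textbf{Relation to Existing Results:}
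The fixed design proof of \citet{JG} rests on an entropy bound, their Theorem 7. To obtain it, they import a moment matching lemma, replace $G$ by a discrete measure using Carath\'eodory's theorem, and discretize first the atoms and then the weights. Their random design theorem needs, in addition, a bracketing bound and a uniform comparison of empirical and population norms. None of these steps occurs here, and the only set that we cover is the ball $K\subset\RS^p$.

The later analyses of related mixture NPMLEs that we know of also pass through entropy. \citet{J26} uses a net built by moment matching, and \citet{Z26} uses a net on Chebyshev moments. Sharper rates for Gaussian location mixtures are derived from local bracketing entropy by \citet{CW}, \citet{HM} and \citet{WL}. Mixtures of finitely many given densities are treated by \citet{CLMQZ} through local entropy and ratio covers. Convex models can also be handled by the VC bounds for $\rho$-estimators in \citet{BB}.

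Our individual tools are classical. Expanding the kernel on cells of width about $\sqrt{\log n}$ is the device behind local moment matching \citep{Z09}; see \citet{MWY} for a version based on Hermite expansions. Applying Markov's inequality to the square root of a majorized likelihood ratio is standard \citep{WS,Z09}. Both ideas also appear in the original proof. Interpolation nodes that maximize a determinant go back to \citet{F}, and the approximate form used here is the barycentric spanner of \citet{AK}. That the number of monomials of degree $n$ grows only polynomially in $n$ is exploited by \citet{CO} for portfolios and by \citet{B} for norms. Our contribution is to interpolate the likelihood itself on the set of distant alternatives, in place of the entropy calculation. We know of no earlier analysis of maximum likelihood that does this.

\section{Discussion}\label{sec:disc}

\subsection{On the Noise Level}

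Multiplying $y$, $\beta$, $R$ and $\sigma$ by a common factor changes neither the estimation problem nor $Ld_n$. It does change $\epsilon_n$, through the term $n/\sqrt\sigma$. A large enough factor removes every logarithm from $\epsilon_n$, and the resulting rate is unattainable.

\begin{proposition}\label{prop:sigma}
Fix $p$, and let $R=\sigma=n^2$, $B=1$ and $x_1=\dots=x_n=(1,0,\dots,0)^\top$. Then $\epsilon_n^2=1/n$, but every sequence of estimators $\tilde G_n$ satisfies
$n\sup_{G^*\in\GG}\E\,\HH^2(\tilde G_n)\to\infty$.
\end{proposition}

The discrepancy comes from one step of the original proof, which bounds $\int\sqrt{f_{x}^{G^*}(y)}\,dy$ by $1$. For a normal density this integral equals $(8\pi\sigma^2)^{1/4}$. The integral does not arise in our proof, because we measure the approximation error in $L_1$ instead of $L_\infty$.

\subsection{A Sharper Rate}

The factor $L$ in $Ld_n$ is the cost of interpolating a polynomial of degree $n$. At squared distance $s$ from $G^*$, however, the likelihood ratio is very close to a polynomial whose degree is of order $ns$. This observation removes the factor. It is not needed for the results of Section~\ref{sec:results}.

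\begin{theorem}[Removal of one logarithm]\label{thm:sharp}
With $C_p=40\cdot45^p$, Theorem~\ref{thm:main} holds under the weaker condition $n\epsilon^2\ge d_n$. Moreover, for fixed $p$ and $M$, uniformly over $G^*$ and the design,
\[
 \E\,\HH^2(\hat G)=O\bigg(\frac1n\Big(\frac{\log n}{\log\log n}\Big)^p\bigg)\qquad\text{as }n\to\infty.
\]
\end{theorem}

When $p=1$ and every $x_i=1$, the model is a Gaussian location mixture with compactly supported mixing distribution. The last bound then equals the minimax rate, which was determined by \citet{CW} using a lower bound of \citet{PW}.

\subsection{Unresolved Questions}

\noindent\textbf{Unbounded coefficients:} The number of moments that we use grows with $R$, so the argument says nothing about the NPMLE over all of $\RS^p$.

\noindent\textbf{Dependence on the design:} Our bounds use the design only through $B$. For $p\ge2$, we have not determined for which designs, if any, the rate in Theorem~\ref{thm:sharp} is optimal.

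\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{A}
Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1021--1024.

\bibitem[Awerbuch and Kleinberg(2008)]{AK}
Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 97--114.

\bibitem[Baraud and Birg\'e(2018)]{BB}
Baraud, Y. and L. Birg\'e (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46, 3767--3804.

\bibitem[Barvinok(2003)]{B}
Barvinok, A. (2003). Approximating a norm by a polynomial. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 20--26. Springer.

\bibitem[Chen and Wu(2026)]{CW}
Chen, J. and Y. Wu (2026). Sharp regret--Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem[Compton et~al.(2026)]{CLMQZ}
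Compton, S., G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

\bibitem[Cover and Ordentlich(1996)]{CO}
Cover, T. M. and E. Ordentlich (1996). Universal portfolios with side information. \emph{IEEE Trans. Inform. Theory} 42, 348--363.

\bibitem[Fekete(1923)]{F}
Fekete, M. (1923). \"Uber die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. \emph{Math. Z.} 17, 228--249.

\bibitem[Ghosal and van der Vaart(2001)]{GV}
Ghosal, S. and A. W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

\bibitem[Han and Niles-Weed(2024)]{HN}
Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[Hundrieser and Manole(2026)]{HM}
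Hundrieser, S. and T. Manole (2026). Preprint, as cited in Wang and Li (2026, Section 1).

\bibitem[Jiang(2026)]{J26}
Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

\bibitem[Jiang and Guntuboyina(2021)]{JG}
Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816. (Theorems 2 and 3 are numbered 3 and 4 in an earlier version.)

\bibitem[Kiefer and Wolfowitz(1956)]{KW}
Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

\bibitem[Ma et~al.(2024)]{MWY}
Ma, Y., Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

\bibitem[Polyanskiy and Wu(2021)]{PW}
Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

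\bibitem[Saha and Guntuboyina(2020)]{SG}
Saha, S. and A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 738--762.

\bibitem[Wang and Li(2026)]{WL}
Wang, X. and Z. Li (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

\bibitem[Wong and Shen(1995)]{WS}
Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\bibitem[Zhang(2009)]{Z09}
Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.

\bibitem[Zhang(2026)]{Z26}
Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.

\end{thebibliography}

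\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The proof uses two lemmas. The first supplies the interpolation nodes.

\begin{lemma}\label{lem:nodes}
Let $\Theta\subset\RS^D$ be bounded and nonempty, and let $m\ge1$ be an integer. There are $N\le\binom{m+D}{D}$ points $\theta_1,\dots,\theta_N\in\Theta$ such that every polynomial $P$ of degree at most $m$ satisfies
\[
 \sup_{\theta\in\Theta}|P(\theta)|\le2\sum_{j=1}^N|P(\theta_j)|.
\]
\end{lemma}

\begin{proof}
Let $v(\theta)$ be the vector of all $\binom{m+D}{D}$ monomials of degree at most $m$, and identify the span of $v(\Theta)$ with $\RS^N$. The function $|\det(v(\theta_1),\dots,v(\theta_N))|$ on $\Theta^N$ is bounded and not identically zero. Choose $\theta_1,\dots,\theta_N$ at which it is at least half its supremum. By Cramer's rule, every $\theta\in\Theta$ has $v(\theta)=\sum_jc_jv(\theta_j)$ with $|c_j|\le2$. Since $P(\theta)$ is linear in $v(\theta)$, we get $P(\theta)=\sum_jc_jP(\theta_j)$.
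\end{proof}

The second lemma supplies a finite-dimensional upper bound for the mixture densities.

\begin{lemma}\label{lem:major}
Let $k\ge1$ be an integer and $\eta=e^{-k}$. There are a positive integer $D\le(k+30M\sqrt k)^p$, a bounded map $\theta:\GG\to\RS^D$ and a measurable $\RS^D$-valued function $g$ such that $h_x^G(y):=\theta(G)^\top g(x,y)$ satisfies
\begin{equation}\label{eq:major}
 h_x^G\ge f_x^G\quad\text{and}\quad\int h_x^G(y)\,dy\le1+\eta^2\qquad\text{for all }G\in\GG\text{ and }\|x\|\le B.
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\sqrt k/15$ and
\[
 q(z,u):=\sum_{l<k}\phi^{(l)}(z)\frac{u^l}{l!}+\sum_{l\ge k}|\phi^{(l)}(z)|\frac{r^l}{l!}.
\]
Since $\phi$ is entire, the series converges and $q(z,u)\ge\phi(z+u)$ for $|u|\le r$. Up to sign, $\phi^{(l)}/\phi$ is the $l$th Hermite polynomial, whose squared norm in $L_2(\phi)$ is $l!$. Hence $\int|\phi^{(l)}|\le\sqrt{l!}$ by the Cauchy--Schwarz inequality. Also $\int\phi^{(l)}=0$ for $l\ge1$, and $l!\ge(k/e)^l$ for $l\ge k$. Therefore
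\begin{equation}\label{eq:mass}
 \int q(z,u)\,dz-1\le\sum_{l\ge k}\big(r\sqrt{e/k}\big)^l\le\sum_{l\ge k}9^{-l}\le e^{-2k}.
\end{equation}

By the usual volume comparison, $K$ can be partitioned into $J\le(1+2M/r)^p$ Borel sets $K_j$, each lying within distance $r\sigma/B$ of a point $b_j$. Define
\[
 h_x^G(y):=\sum_{j=1}^J\int_{K_j}\frac1\sigma\,q\Big(\frac{y-x^\top b_j}{\sigma},\frac{x^\top(b_j-\beta)}{\sigma}\Big)\,dG(\beta).
\]
The second argument of $q$ lies in $[-r,r]$, so \eqref{eq:major} holds. Each integrand is a polynomial in $\beta$ of degree less than $k$. Thus $h_x^G(y)$ is linear in the vector $\theta(G)$ of moments $\int_{K_j}\beta^\alpha\,dG$ with $j\le J$ and $|\alpha|<k$. This vector is bounded and has at most $Jk^p\le(k+30M\sqrt k)^p$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:major} with $k=\lceil L\rceil$, and let
\[
 \Lambda(G):=\prod_{i=1}^n\frac{h_{x_i}^G(y_i)}{f_{x_i}^{G^*}(y_i)}.
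\]
For every dataset, $\Lambda(G)$ is positive and is a polynomial of degree at most $n$ in $\theta(G)$. By \eqref{eq:mle}, $\Lambda(\hat G)\ge1$. The inequality $\sqrt h\le\sqrt f+\sqrt{h-f}$, the Cauchy--Schwarz inequality and \eqref{eq:major} give
\[
 \int\sqrt{h_x^Gf_x^{G^*}}\le1-\tfrac12H^2\big(f_x^G,f_x^{G^*}\big)+\eta.
\]
Integrating over $x\sim\mu_i$, and using independence and $1+a\le e^a$, we obtain for each fixed $G\in\GG$
\begin{equation}\label{eq:one}
 \E\sqrt{\Lambda(G)}\le\exp\big(n\eta-n\HH^2(G)/2\big).
\end{equation}

Fix $s>0$ and let $S=\{G\in\GG:\HH^2(G)\ge s\}$, which we may assume to be nonempty. Lemma~\ref{lem:nodes}, with $\Theta=\theta(S)$ and $m=n$, provides nonrandom $G_1,\dots,G_N\in S$ such that $\sup_S\Lambda\le2\sum_j\Lambda(G_j)$ for every dataset. If $\hat G\in S$, it follows that $\sum_j\sqrt{2\Lambda(G_j)}\ge1$. Markov's inequality and \eqref{eq:one} now yield
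\begin{equation}\label{eq:key}
 \PP\{\HH^2(\hat G)\ge s\}\le\sqrt2\,\binom{n+D}{D}\exp(n\eta-ns/2).
\end{equation}

It remains to bound the constants. Since $1\le L\le k\le2L$,
\begin{equation}\label{eq:sizes}
 n\eta\le\max(1,M^p)\le d_n\qquad\text{and}\qquad D\le(2L+43M\sqrt L)^p\le45^pd_n.
\end{equation}
The binomial theorem gives $\binom{n+D}{D}\le\eta^{-D}(1+\eta)^{n+D}\le\exp\{(k+1)D+n\eta\}$. Moreover,
\[
 1+(k+1)D+2n\eta\le4\cdot45^pLd_n\le0.4\,C_pn\epsilon^2.
\]
So the right side of \eqref{eq:key} is at most $\exp(0.4\,C_pn\epsilon^2-ns/2)$. Taking $s=C_pt^2\epsilon^2$ proves \eqref{eq:tail}. Integrating over $s$ gives $\E\,\HH^2(\hat G)\le0.8\,C_p\epsilon^2+2/n$, which proves \eqref{eq:mean} because $n\epsilon^2\ge1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:JG}}

\begin{proof}
In each of the three cases of (a), we have $L\le\kappa\Log(n_0/\sqrt\sigma)$. This is clear if $\sigma\le1$. If $\sigma\le n_0$, it follows from $n_0/\sqrt\sigma\ge\sqrt{n_0}$. In general it follows from $L\le\Log(n_0/\sqrt\sigma)+\Log\sigma$, since both terms on the right are at least $1$. Both logarithms in $\Psi(n/\sqrt\sigma)$ are at least $\Log(n_0/\sqrt\sigma)$, so $Ld_n\le\kappa^{p+1}n\epsilon_n^2$. Theorem~\ref{thm:main} with $\epsilon^2=\kappa^{p+1}\epsilon_n^2\ge\epsilon_n^2$ gives (a). Part (b) follows from $Ld_n\le\Psi(n)\le n\beta_n^2$.
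\end{proof}

\subsection{Proof of Proposition~\ref{prop:sigma}}

\begin{proof}
Here $M=1$ and $n\epsilon_n^2=\Psi(1)=1$. After division by $\sigma$, the responses are i.i.d.\ from an arbitrary mixture of the densities $\phi(\cdot-b)$ with $|b|\le1$. This model does not depend on $n$, and we apply the method of \citet{A} to it.

Fix $m\ge1$. Take $m+1$ distinct translates $\phi_0,\dots,\phi_m$ of this form, which are linearly independent, and let $\bar f$ be their average. The functions $\sum_jc_j\phi_j/\bar f$ with $\sum_jc_j=0$ are bounded and form a space of dimension $m$. Let $g_1,\dots,g_m$ be a basis of this space that is orthonormal in $L_2(\bar f)$. For large $n$, the functions
\[
 f_\tau:=\bar f\,\Big(1+n^{-1/2}\sum_{l=1}^m\tau_lg_l\Big),\qquad\tau\in\{0,1\}^m,
\]
are mixtures of $\phi_0,\dots,\phi_m$. Expanding the square root shows that $nH^2(f_\tau,f_{\tau'})\to\|\tau-\tau'\|_1/4$. Take $n$ so large that this quantity lies between $\|\tau-\tau'\|_1/5$ and $\|\tau-\tau'\|_1/3$ for all $\tau,\tau'$.

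If $\|\tau-\tau'\|_1=1$, the total variation distance between the two laws of the sample is at most $\sqrt n\,H(f_\tau,f_{\tau'})<3/5$. So when $\tau$ is uniformly distributed, any estimator of $\tau$ errs in each coordinate with probability at least $1/5$. Given a density estimator $\tilde f$, let $f_{\hat\tau}$ be the $f_\tau$ nearest to it in Hellinger distance. Then $H(f_{\hat\tau},f_\tau)\le2H(\tilde f,f_\tau)$, and hence
\[
 n\,\E H^2(\tilde f,f_\tau)\ge\E\|\hat\tau-\tau\|_1/20\ge m/100.
\]
Since $m$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The additional tool is Cauchy's estimate for elementary symmetric polynomials, a standard device that is used for mixtures by \citet{HN}.

\begin{proof}
Let $h_x^G=\theta(G)^\top g(x,\cdot)$ satisfy \eqref{eq:major} for some $\eta\le1$ and some bounded $\theta:\GG\to\RS^D$. Define $\Lambda$ as before, so that \eqref{eq:one} holds. We claim that, for every $s>0$,
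\begin{equation}\label{eq:sharp}
 \PP\{\HH^2(\hat G)\ge s\}\le\exp(9D+3n\eta-0.3\,ns).
\end{equation}
We may assume that $ns\ge D$ and $\eta\le s/10$, since the right side exceeds $1$ otherwise.

Let $S=\{G\in\GG:\HH^2(G)=s\}$. Along the segment from $G^*$ to $\hat G$, the loss is continuous and the log-likelihood is concave. Hence $\HH^2(\hat G)\ge s$ implies that $\Lambda(G)\ge1$ for some $G\in S$. In particular, we may assume that $S$ is nonempty. For $G\in S$, write
\[
 w_i=\frac{h_{x_i}^G(y_i)}{f_{x_i}^{G^*}(y_i)}-1,\qquad\prod_{i=1}^n(1+zw_i)=\sum_{m\ge0}P_m(G)z^m.
\]
Then $\Lambda=\sum_mP_m$, and $P_m(G)$ is a polynomial of degree at most $m$ in $\theta(G)$.

We first show that the terms of high degree are negligible. Every complex $w$ satisfies $|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,\,2|w|)$. Every $a\ge0$ satisfies $\min\{(a^2-1)^2,|a^2-1|\}\le6(a-1)^2$, as one sees by using the first term for $a\le\sqrt2$ and the second otherwise. Thus, for $|z|=4$,
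\[
 |1+z(a^2-1)|\le1+(a^2-1)\operatorname{Re}z+48(a-1)^2.
\]
Take $a^2=f_{x_i}^G(y_i)/f_{x_i}^{G^*}(y_i)$. Then $\E(a^2-1)=0$ and $\E|w_i-(a^2-1)|\le\eta^2$, so
\[
 \E|1+zw_i|\le1+48\int H^2\big(f_x^G,f_x^{G^*}\big)\,d\mu_i(x)+4\eta^2.
\]
By independence and $4\eta^2\le s$, we get $\E\prod_i|1+zw_i|\le e^{49ns}$. Cauchy's integral formula on the circle $|z|=4$ then gives $\E|P_m(G)|\le4^{-m}e^{49ns}$ for every $G\in S$.

Since $\binom{m+D}{D}\le2^{m+D}$, Lemma~\ref{lem:nodes} bounds $\sup_S|P_m|$ by a random variable $W_m$ with $\E W_m\le2^{1+D-m}e^{49ns}$. Let $m_0=\lceil80ns\rceil$ and $W=\sum_{m>m_0}W_m$. Then
\[
 \E W\le2^{1+D-m_0}e^{49ns}\le2e^{-ns}.
\]

On $S$, the function $\Lambda$ differs by at most $W$ from $\sum_{m\le m_0}P_m$. Applying Lemma~\ref{lem:nodes} to this polynomial gives nonrandom $G_1,\dots,G_N\in S$, with $N\le\binom{m_0+D}{D}$, such that
\[
 \sup_S\Lambda\le2\sum_{j=1}^N\Lambda(G_j)+3NW.
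\]
We take square roots and use Markov's inequality, \eqref{eq:one} and $\E\sqrt W\le\sqrt{\E W}$ to obtain
\[
 \PP\{\HH^2(\hat G)\ge s\}\le\sqrt2\,Ne^{n\eta-ns/2}+\sqrt{6N}\,e^{-ns/2}\le4Ne^{-0.4\,ns}.
\]
Because $m_0+D\le82ns$, the binomial theorem gives $N\le820^D(1+1/820)^{m_0+D}\le e^{7D+ns/10}$. Since $4\le e^{2D}$, this proves \eqref{eq:sharp}.

For the first assertion of the theorem, use Lemma~\ref{lem:major} with $k=\lceil L\rceil$. By \eqref{eq:sizes}, $9D+3n\eta\le10\cdot45^pd_n\le C_pn\epsilon^2/4$. Taking $s=C_pt^2\epsilon^2$ in \eqref{eq:sharp} gives \eqref{eq:tail}, and integrating over $s$ gives \eqref{eq:mean}.

For the second assertion, repeat the construction in Lemma~\ref{lem:major} with the single cell $K_1=K$, with $b_1=0$ and $r=M$, and with $k=\lceil5\log n/\log\log n\rceil$. Then $D\le k^p$. For large $n$, the first inequality in \eqref{eq:mass} bounds the excess mass by $2(eM^2/k)^{k/2}=n^{-5/2+o(1)}$, so \eqref{eq:major} holds with $\eta=1/n$. Integrating \eqref{eq:sharp} over $s$ gives $\E\,\HH^2(\hat G)=O(k^p/n)$.
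\end{proof}

\end{document}
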